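\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mc}{\mathcal}
\newcommand{\op}{\operatorname}

\title{\LARGE\bf A short convergence proof for the stochastic\\ relaxed forward--backward algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic relaxed forward--backward algorithm was proposed by Franci and Grammatico for training generative adversarial networks. Their main theorem states that, in a monotone game with growing batches, the iterates converge almost surely to a Nash equilibrium. We give a short, self-contained proof. The idea is to replace the squared distance from the average of the past iterates with the average of the squared distances from them. This function satisfies the same linear recursion as the relaxation step, so the usual chain of norm identities and the golden ratio are no longer needed. The proof covers a larger range of parameters, and the same lemma gives the error bound for fixed batches.
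\end{abstract}

\section{Introduction}

Training a generative adversarial network (GAN) means seeking an equilibrium between two players who know their costs only through samples \cite{goodfellow}. For convex costs, this is a stochastic variational inequality (SVI) \cite{gidel}. When the pseudogradient is merely monotone, the forward--backward method may fail, while the extragradient method pays for convergence with a second evaluation and a second projection in each iteration \cite{iusem}.

Malitsky's golden ratio algorithm \cite{malitsky} avoids this cost by starting each step from a geometrically weighted average $\bar x^k$ of the past iterates. Its stochastic version is the stochastic relaxed forward--backward (SRFB) algorithm of Franci and Grammatico \cite{source}, see also \cite{journal,generalized}. Their main result \cite[Th.~2]{source} is almost sure (a.s.) convergence with growing batches. A companion result \cite[Th.~1]{source} bounds the error of the averaged iterates with fixed batches.

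The argument in \cite{source} builds on \cite[Th.~1]{malitsky}, which is the shortest earlier proof we know, even without noise. That proof tracks $\|p-\bar x^k\|^2$ for a solution $p$. It rescales the previous step, applies the cosine rule twice, expands the squared norm of an affine combination, and cancels a leftover term by means of the golden ratio. To handle noise, \cite{source} adds an estimate of the projection residual and the Robbins--Siegmund lemma. Later deterministic analyses track the same distance and reach the relaxation parameter $\delta=1/2$ \cite{beyond,chang} and then the sharp range $1/3<\delta<1$ \cite{soe}, also on unbounded sets. They retain the cosine rule and the affine expansion, and add further estimates.

In this paper we track $Q_k(p)$, the weighted average of the squared distances from $p$ to the past iterates. The proof becomes simpler in two ways.
\begin{itemize}
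\item The recursion for $Q_k$ is linear and has no remainder term. Thus, the optimality conditions of two consecutive steps can be added as they stand. No norm identity is applied to them, and the only requirement on $\delta\in(0,1)$ is $2-1/\delta>0$.
\item We argue on one sample path, with the noise controlled for all $p$ at once. We need no residual estimate, no Robbins--Siegmund lemma and no existence theorem for equilibria. Nor do we need the countable dense set of solutions commonly used to pass from cluster points to a random limit \cite{combettes}. The only theorem we quote is the convergence of martingales bounded in $L^2$.
\end{itemize}
The complete proof of the main result, Theorem~\ref{th:main}, consists of Lemma~\ref{lem:step} and Appendix~\ref{app:main}.

Several ingredients are borrowed. The choice of the two test points and the telescoping of the Lipschitz term are Malitsky's. A negative term in the energy appears for $\delta=1/2$ in \cite{beyond,chang}, and \cite[\S3.1]{beyond} notes that it is harmless on bounded sets. Lemma~\ref{lem:step} is the three-point inequality \cite{chen} applied to $Q_k$, and averaging quadratics recursively is familiar from estimate sequences \cite{nesterov}. Testing a monotone mapping against the mean of the iterates \cite{bruck} and summing the noise as a martingale \cite{kushner} are classical. What we have not found in earlier work is the use of $Q_k$ to analyze this algorithm.

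\section{Stochastic Nash equilibrium problems}

The players are the generator and the discriminator, $\mc I=\{\mathrm g,\mathrm d\}$. Player $i$ chooses $x_i\in\Omega_i\subseteq\RR^{n_i}$ and, given the choice $x_j$ of the opponent, solves
\begin{equation}\label{eq:game}
\min_{x_i\in\Omega_i}\ \JJ_i(x_i,x_j):=\EE[J_i(x_i,x_j,\xi)],
\end{equation}
where $\xi$ is random and the expectation is finite. We write $x=\op{col}(x_{\mathrm g},x_{\mathrm d})\in\Omega=\Omega_{\mathrm g}\times\Omega_{\mathrm d}\subseteq\RR^n$. The standing hypotheses are those of \cite{source}.

\begin{assumption}\label{as:set}
Each $\Omega_i$ is a nonempty compact convex set.
\end{assumption}

\begin{assumption}\label{as:cost}
The functions $\JJ_i(\cdot,x_j)$ and $J_i(\cdot,x_j,\xi)$ are convex and $C^1$. The latter is measurable in $\xi$ and has a Lipschitz constant integrable in $\xi$.
\end{assumption}

\begin{definition}
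A point $x^*\in\Omega$ is a stochastic Nash equilibrium (SNE) if, for both players, $x_i^*$ solves \eqref{eq:game} with $x_j=x_j^*$.
\end{definition}

The pseudogradient is $\FF(x)=\op{col}(\EE[\nabla_{x_i}J_i(x_i,x_j,\xi)])_{i\in\mc I}$. By dominated convergence, its blocks are $\nabla_{x_i}\JJ_i$. The associated SVI asks for $x^*\in\Omega$ such that
\begin{equation}\label{eq:svi}
\langle\FF(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\Omega.
\end{equation}

\begin{remark}\label{rem:sne}
Every solution of \eqref{eq:svi} is an SNE. Indeed, varying only the block $x_i$ gives the first-order condition of the convex problem \eqref{eq:game}.
\end{remark}

\begin{assumption}\label{as:mono}
$\langle\FF(x)-\FF(y),x-y\rangle\ge0$ for $x,y\in\Omega$.
\end{assumption}

\section{Stochastic relaxed forward--backward with averaging}

Both theorems concern Algorithm~\ref{alg}, where $\hat F^k$ is an estimate of $\FF(x^k)$. Since $\Omega$ is a product, each player can update its own block.

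\begin{algorithm}
\caption{SRFB \cite{source}}\label{alg}
Initialization: $x^0\in\Omega$ and $\bar x^{-1}\in\RR^n$, e.g., $\bar x^{-1}=x^0$.\\
Iteration $k\ge0$:
\begin{subequations}
\begin{align}
\bar x^k&=(1-\delta)x^k+\delta\bar x^{k-1},\label{eq:relax}\\
x^{k+1}&=\op{proj}_\Omega[\bar x^k-\lambda\hat F^k].\label{eq:proj}
\end{align}
\end{subequations}
\end{algorithm}

Let $\epsilon^k=\hat F^k-\FF(x^k)$. Let $\mc F_k$ be generated by the initial points and the samples drawn before iteration $k$. Then $x^k$ is $\mc F_k$-measurable and $\epsilon^k$ is $\mc F_{k+1}$-measurable.

In this section, $\hat F^k$ is the sampled pseudogradient
$$F^{\mathrm{SA}}(x^k,\xi^k)=\op{col}(\nabla_{x_i}J_i(x_i^k,x_j^k,\xi_i^k))_{i\in\mc I},$$
or its mean over a batch of fixed size. The samples are i.i.d.\ and independent of the past.

\begin{assumption}\label{as:noise}
For every $k$, the error of $F^{\mathrm{SA}}$ satisfies $\EE[\epsilon^k|\mc F_k]=0$ and $\EE[\|\epsilon^k\|^2|\mc F_k]\le\sigma^2$ a.s.
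\end{assumption}

The error bound involves two more constants.

\begin{assumption}\label{as:bounds}
$\EE[\|\hat F^k\|^2|\mc F_k]\le B^2$ for every $k$, the diameter of $\Omega$ is at most $R$, and $\bar x^{-1}\in\Omega$.
\end{assumption}

We assess the mean $X^K=\frac1K\sum_{k=1}^Kx^k$ through the gap function $\op{err}(x)=\sup_{p\in\Omega}\langle\FF(p),x-p\rangle$.

\begin{theorem}\label{th:ave}
Let Assumptions \ref{as:set}--\ref{as:bounds} hold, with $\delta\in[0,1)$, $\lambda>0$ and $c=\frac{2-\delta^2}{1-\delta}$. Then, for all $K\ge1$,
$$\EE[\op{err}(X^K)]\le\frac{cR^2}{2\lambda K}+(2B^2+\sigma^2)\lambda.$$
In particular, $\limsup_K\EE[\op{err}(X^K)]\le(2B^2+\sigma^2)\lambda$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ave}.
\end{proof}

\begin{remark}\label{rem:print}
In \cite[Th.~1]{source}, the bound is printed as an equality, its first term is $cR/(\lambda K)$, and $B$ rather than $B^2$ bounds the second moment. Section~\ref{sec:ex} shows that each of these needs correcting.
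\end{remark}

\section{Sample average approximation}

We now let the batch grow. With fresh i.i.d.\ samples $\xi^{k,m}$, set
\begin{equation}\label{eq:saa}
\hat F^k=\frac1{N_k}\sum_{m=1}^{N_k}F^{\mathrm{SA}}(x^k,\xi^{k,m}).
\end{equation}

\begin{assumption}\label{as:batch}
$\sum_k1/N_k<\infty$.
\end{assumption}

Given $\mc F_k$, the errors of the terms in \eqref{eq:saa} are independent and centered, so their variances add. Hence, $\EE\|\epsilon^k\|^2\le\sigma^2/N_k$ and
\begin{equation}\label{eq:noise}
\EE[\epsilon^k|\mc F_k]=0,\qquad\textstyle\sum_k\EE\|\epsilon^k\|^2<\infty.
\end{equation}
Nothing else about the sampling is used. The last two assumptions concern regularity and the parameters.

\begin{assumption}\label{as:lip}
$\FF$ is $\ell$-Lipschitz on $\Omega$.
\end{assumption}

\begin{assumption}\label{as:par}
$\frac12<\delta<1$, $\lambda>0$ and $2\delta\lambda\ell<1$.
\end{assumption}

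\begin{theorem}\label{th:main}
Let Assumptions \ref{as:set}--\ref{as:noise} and \ref{as:batch}--\ref{as:par} hold. Then, a.s., the iterates $x^k$ of Algorithm~\ref{alg} with the estimates \eqref{eq:saa} converge to an SNE of \eqref{eq:game}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
This contains \cite[Th.~2]{source}. There, $N_k\ge b(k+k_0)^{a+1}$ with $a,b,k_0>0$, which implies Assumption~\ref{as:batch}, and $\lambda\le\frac1{2\delta(2\ell+1)}$, which implies $2\delta\lambda\ell<\frac12$. The interval $[\frac{1+\sqrt5}2,1]$ printed there for $\delta$ is empty. It stands for $[\frac2{1+\sqrt5},1]$, as in \cite{journal,generalized}. We cover all of it except $\delta=1$, where the conclusion is false (Section~\ref{sec:ex}).
\end{remark}

\begin{remark}
The players may also use different steps $\lambda_i$, each satisfying Assumption~\ref{as:par}. Let $\Lambda=\op{diag}(\lambda_iI_{n_i})$. In the variable $y=\Lambda^{-1/2}x$, the iteration is Algorithm~\ref{alg} with unit step on the product set $\Lambda^{-1/2}\Omega$. The pseudogradient $\Lambda^{1/2}\FF(\Lambda^{1/2}y)$ is monotone and $(\ell\max_i\lambda_i)$-Lipschitz, and \eqref{eq:noise} is preserved. So Theorem~\ref{th:main} applies.
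\end{remark}

\begin{corollary}
Under Assumptions \ref{as:set}--\ref{as:mono}, \ref{as:lip} and \ref{as:par}, Algorithm~\ref{alg} with $\hat F^k=\FF(x^k)$ converges to an SNE.
\end{corollary}
\begin{proof}
Take $\epsilon^k=0$ in Appendix~\ref{app:main}.
\end{proof}

\section{Illustrative examples}\label{sec:ex}

The following noiseless examples justify our corrections to the statements in \cite{source}. The proofs do not depend on them.

\subsection{The endpoint $\delta=1$}
Let $\Omega=[-1,1]^2$ and $\JJ_i=x_i^2/2$, so that $\ell=1$ and the only SNE is $0$. Take $\delta=1$, $\lambda=1/6$ and $\bar x^{-1}=x^0=(1,1)$. Then $x_i^{k+1}=1-x_i^k/6$, which tends to $6/7$. In Theorem~\ref{th:ave}, the constant $c$ is undefined at $\delta=1$.

\subsection{The constants in the error bound}
The equality mentioned in Remark~\ref{rem:print} fails for $\FF=0$. For the other two points, let $\delta=0$ and $\Omega_{\mathrm d}=\{0\}$, so that the problem is scalar.

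Take $\Omega=[0,R]$ with $R=2K$, $\FF=1$, $B=\lambda=1$ and $x^0=R$. Then $\op{err}(X^K)=X^K\ge K$, whereas the printed bound equals $6$.

Next, take $\Omega=[-1,1]$, $\FF(x)=t(x-\frac12)$ with $t>0$, $\lambda=4/t$ and $x^0=1$. Then $x^k=(-1)^k$ and $\op{err}(X^K)\to t/16$. With $B=\max_\Omega\FF^2=9t^2/4$, the printed limit is $81t^3/2$, which is smaller when $t$ is small.

\section{Conclusion}

The SRFB step minimizes a linear function plus an average of squared distances from the past iterates. Using this average as the potential gives a single inequality, from which both the almost sure convergence and the error bound follow. The proof exploits the compactness assumed in \cite{source}, and we make no claim for unbounded strategy sets.

\appendices

\section{Preliminary results}\label{app:pre}

We quote one textbook fact, applied to each coordinate.

\begin{lemma}[{\cite[\S12.1]{williams}}]\label{lem:mart}
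Let $Z_k$ be $\mc F_{k+1}$-measurable random vectors with $\EE[Z_k|\mc F_k]=0$ and $\sum_k\EE\|Z_k\|^2<\infty$. Then $\sum_kZ_k$ converges a.s.
\end{lemma}

Let $\delta\in[0,1)$. We apply the recursion \eqref{eq:relax} to squared distances: $Q_{-1}(p)=\|p-\bar x^{-1}\|^2$ and
\begin{equation}\label{eq:Q}
Q_k(p)=(1-\delta)\|p-x^k\|^2+\delta Q_{k-1}(p).
\end{equation}
Thus, $Q_k(p)$ is a convex combination of the squared distances from $p$ to $\bar x^{-1},x^0,\dots,x^k$. It is nonnegative, and it is bounded on $\Omega$ uniformly in $k$. By induction, $\nabla Q_k(p)=2(p-\bar x^k)$, so
\begin{equation}\label{eq:center}
Q_k(p)=\|p-\bar x^k\|^2+v_k,\qquad v_k=Q_k(\bar x^k)\ge0.
\end{equation}
From now on, we write
$$u^k=\lambda\hat F^k,\quad q_k=Q_k(x^{k+1}),\quad s_k=\|x^{k+1}-x^k\|.$$

\begin{lemma}\label{lem:step}
For all $k\ge0$ and $p\in\Omega$,
\begin{subequations}
\begin{align}
2\langle u^k,x^{k+1}-p\rangle+q_k
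&\le\frac{Q_k(p)-Q_{k+1}(p)}{1-\delta}\label{eq:A}\\
&=\frac{Q_{k+1}(p)-\|p-x^{k+1}\|^2}{\delta},\label{eq:B}
\end{align}
\end{subequations}
where the second form requires $\delta>0$.
\end{lemma}
\begin{proof}
By \eqref{eq:center}, the function $f(p)=2\langle u^k,p\rangle+Q_k(p)$ equals $\|p-(\bar x^k-u^k)\|^2$ up to a constant. Hence, $x^{k+1}$ minimizes $f$ on $\Omega$, and the linear term in the Taylor expansion of $f$ at $x^{k+1}$ is nonnegative on $\Omega$. This gives $f(p)\ge f(x^{k+1})+\|p-x^{k+1}\|^2$, that is,
$$2\langle u^k,x^{k+1}-p\rangle+q_k\le Q_k(p)-\|p-x^{k+1}\|^2.$$
By \eqref{eq:Q}, the right-hand side equals both fractions.
\end{proof}

\section{Proof of Theorem \ref{th:ave}}\label{app:ave}

Let $k\ge1$. For every point $z$, we have $s_k^2\le2\|x^{k+1}-z\|^2+2\|x^k-z\|^2$. Averaging over the points that define $Q_k$ gives
$$s_k^2\le2Q_k(x^{k+1})+2Q_k(x^k)=2q_k+2\delta q_{k-1}.$$
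Therefore, by Young's inequality,
\begin{align*}
2\langle u^k,x^k-x^{k+1}\rangle&\le4\|u^k\|^2+\tfrac14s_k^2\\
&\le4\|u^k\|^2+\tfrac12(q_k+q_{k-1}).
\end{align*}
Add this to \eqref{eq:A} and sum over $k=1,\dots,K$. The terms in $Q$ and in $q$ telescope. Since $0\le Q_k\le R^2$ on $\Omega$,
$$2\sum_k\langle u^k,x^k-p\rangle\le\frac{R^2}{1-\delta}+\frac{R^2}2+4\sum_k\|u^k\|^2.$$
By monotonicity, the left-hand side is at least
$$2\lambda K\langle\FF(p),X^K-p\rangle-2\lambda\sum_k\langle\epsilon^k,p-x^k\rangle.$$
With $S=\sum_k\epsilon^k$ and $T=\sum_k\langle\epsilon^k,x^0-x^k\rangle$, we have
\begin{align*}
2\lambda\sum_k\langle\epsilon^k,p-x^k\rangle&=2\lambda\langle S,p-x^0\rangle+2\lambda T\\
&\le\tfrac12R^2+2\lambda^2\|S\|^2+2\lambda T.
\end{align*}
Taking the supremum over $p$ and using $\frac1{1-\delta}+1\le c$,
$$2\lambda K\op{err}(X^K)\le cR^2+4\sum_k\|u^k\|^2+2\lambda^2\|S\|^2+2\lambda T.$$
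Now $\EE\|u^k\|^2\le\lambda^2B^2$. Since the $\epsilon^k$ are martingale differences, $\EE[T]=0$ and $\EE\|S\|^2\le K\sigma^2$. Take expectations and divide by $2\lambda K$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\emph{Step 1: descent.} Let $k\ge1$ and $p\in\Omega$. Add \eqref{eq:A} to \eqref{eq:B}, the latter taken at index $k-1$ and at the point $x^{k+1}$:
\begin{multline*}
2\langle u^k,x^k-p\rangle+q_k+q_{k-1}\le\frac{Q_k(p)-Q_{k+1}(p)}{1-\delta}\\
+\frac{q_k-s_k^2}{\delta}+2\langle u^{k-1}-u^k,x^{k+1}-x^k\rangle.
\end{multline*}
The last term is at most $2\lambda(\ell s_{k-1}+\|\epsilon^k-\epsilon^{k-1}\|)s_k$. With $\gamma=\frac1\delta-2\lambda\ell>0$, Young's inequality bounds this by
$$\lambda\ell(s_{k-1}^2+s_k^2)+\gamma s_k^2+\tfrac{\lambda^2}{\gamma}\|\epsilon^k-\epsilon^{k-1}\|^2.$$
Using also $\langle\FF(x^k),x^k-p\rangle\ge\langle\FF(p),x^k-p\rangle$, we obtain
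\begin{multline}\label{eq:descent}
\big(2-\tfrac1\delta\big)q_k+2\lambda\langle\FF(p),x^k-p\rangle\\
\le V_k(p)-V_{k+1}(p)+\eta_k(p),
\end{multline}
where
\begin{align*}
V_k(p)&=\tfrac1{1-\delta}Q_k(p)-q_{k-1}+\lambda\ell s_{k-1}^2,\\
\eta_k(p)&=2\lambda\langle\epsilon^k,p-x^k\rangle+\tfrac{\lambda^2}{\gamma}\|\epsilon^k-\epsilon^{k-1}\|^2.
\end{align*}

\emph{Step 2: $q_k\to0$.} The series $\sum_k\epsilon^k$ and $\sum_k\langle\epsilon^k,x^k\rangle$ converge a.s., by \eqref{eq:noise}, Lemma~\ref{lem:mart} and the boundedness of $\Omega$. So does $\sum_k\|\epsilon^k\|^2$, which has finite mean. Fix a sample path on which all three converge. The rest of the proof is deterministic.

On this path, $\epsilon^k\to0$, and $\sum_k\eta_k(p)$ converges for every $p\in\Omega$, with partial sums bounded uniformly in $p$. The functions $V_k$ are uniformly bounded on $\Omega$ as well. Sum \eqref{eq:descent} over $k=1,\dots,K$ with $p=X^K$. The terms $\langle\FF(p),x^k-p\rangle$ add up to zero, and the right-hand side is bounded independently of $K$. Since $2-1/\delta>0$, we get $\sum_kq_k<\infty$.

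By \eqref{eq:Q} and \eqref{eq:center},
$$(1-\delta)s_k^2\le q_k=\|x^{k+1}-\bar x^k\|^2+v_k.$$
Hence, $s_k$, $v_k$ and $x^{k+1}-\bar x^k$ tend to zero, and so does $x^k-\bar x^k$. It follows that, for each $p\in\Omega$,
\begin{equation}\label{eq:asym}
(1-\delta)V_k(p)-\|p-x^k\|^2\to0.
\end{equation}

\emph{Step 3: convergence.} By compactness, some subsequence $x^{k_j}$ tends to a point $x^*\in\Omega$. Passing to the limit in \eqref{eq:proj} gives $x^*=\op{proj}_\Omega[x^*-\lambda\FF(x^*)]$, which is \eqref{eq:svi}. By Remark~\ref{rem:sne}, $x^*$ is an SNE.

For $p=x^*$, the left-hand side of \eqref{eq:descent} is therefore nonnegative. Summing from $k_j$ onwards,
$$\limsup_{k\to\infty}V_k(x^*)\le V_{k_j}(x^*)+\sum_{k\ge k_j}\eta_k(x^*).$$
As $j\to\infty$, the first term on the right vanishes by \eqref{eq:asym}, and the second vanishes as the tail of a convergent series. Thus $\limsup_kV_k(x^*)\le0$, and \eqref{eq:asym} gives $x^k\to x^*$.\hfill$\blacksquare$

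\end{document}
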